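# Beating one half for the maximum directed cut problem in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for the maximum directed cut problem that runs in expected time $O(m+n)$ on a unit-cost RAM and returns a cut whose expected size is at least $\frac12+c$ times the optimum. Here $c>0$ is a very small absolute constant, and the input graph is arbitrary. Halperin and Zwick obtained the ratio $\frac9{20}$ in linear time, and the double greedy algorithm later reached $\frac12$. To our knowledge, every earlier algorithm with a constant ratio above $\frac12$ takes superlinear time on some sparse graphs, even for the undirected problem. Our result covers that problem too. It follows from a more general one: for every fixed $\phi\in(0,1)$, given $m$ two-variable equations modulo 2 of which all but $u$ can be satisfied, we find in expected linear time an assignment that violates, on average, at most $O(\phi^{-4})u+\phi m$ of them.

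## 1 Introduction

In the MAX DI-CUT problem we are given a directed graph with $n$ vertices and $m$ arcs, and we look for a set $S$ of vertices that maximizes the number of arcs from $S$ to its complement. MAX CUT is the corresponding problem for undirected graphs. It is NP-hard to beat the ratio $\frac{12}{13}$ for the first problem, or $\frac{16}{17}$ for the second (Håstad [Hås01]).

The best known ratios come from semidefinite programming. They are $0.878$ for MAX CUT (Goemans and Williamson [GW95]) and $0.87446$ for MAX DI-CUT (Brakensiek, Huang, Potechin and Zwick [BHPZ23]). The relaxations can be solved to any fixed accuracy in nearly linear time (Arora and Kale [AK07], Steurer [Ste10]). Sampling the edges first gives a running time of the form $O(m+n\log^{O(1)}n)$, which is linear only if the graph is dense enough. For MAX CUT, the ratio $\frac12$ can also be beaten using eigenvectors (Trevisan [Tre09]), or using random walks, in time $\tilde O(n^b)$ for any $b>1.5$ (Kale and Seshadhri [KS11]).

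We ask what can be done in linear time on all graphs. Halperin and Zwick [HZ01] gave a linear time $\frac9{20}$-approximation algorithm for MAX DI-CUT, and a slower $\frac12$-approximation algorithm based on matchings. The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [BFNS15] achieves $\frac12$ in linear time. We know of no better constant for either problem. The methods that pass $\frac12$ propagate information over distance $\log n$, and pay for the whole graph at each step.

We show that the ratio $\frac12+c$, for an absolute constant $c>0$, can be achieved in expected linear time, both for MAX DI-CUT (Theorem 6.3) and for MAX CUT (Theorem 7.1). The algorithms are randomized and the guarantees hold in expectation. The constant $c$ is tiny and the constant in the running time is huge. No linear or semidefinite programming solver is called, although one step applies power iterations to a matrix of sublinear size.

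The main work is to handle almost bipartite graphs. We first remove small sets with few outgoing edges, at constant amortized cost per vertex (Section 3). Local clustering algorithms [ST13, AP09, OT12, KL12] find such sets, but their cost per output vertex is not constant. If little is removed, short random walks on what remains spread quickly. We can then optimize over a sparse sample of vertices (Section 4) and extend the solution through denser and denser samples, at geometrically increasing cost (Section 5).

Several ideas are borrowed. The alternative between small sparse cuts and spreading walks appears in [KS11] and in Arora, Barak and Steurer [ABS10]. Collisions of random walks are a standard tool in sublinear algorithms [GR99, BL15, GKL+21]. Peng and Yoshida [PY23] use them to estimate the maximum cut of an expander. Rounding a vector to a partial cut and recursing is due to Trevisan [Tre09]. The main new ingredient is the branching process of Section 3.

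## 2 Preliminaries

Time is measured on a unit-cost RAM that can draw random numbers. Indices have logarithmically many bits. Probabilities and weights are treated as real numbers, on which arithmetic and elementary functions take unit time. They are never used to pack data.

Graphs may have parallel edges, but no loops. A *signed graph* $G=(V,E)$ has a sign $s_e=\pm1$ on each edge. A labelling $x\in\{\pm1\}^V$ *violates* $e=uv$ if $x_u\ne s_ex_v$. Let $\mathrm{unsat}(G)$ be the minimum number of violated edges. MAX CUT is the case in which all signs are $-1$. Let $\partial S$ be the number of edges between $S$ and $V\setminus S$.

In Sections 3 and 5, $G$ is a signed graph on $n$ vertices with maximum degree at most an absolute constant $d\ge3$. A step of a *random walk* follows each incident edge with probability $1/(2d)$, and otherwise stays put. Its transition matrix $P$ is symmetric and doubly stochastic. The *sign* of a walk is the product of the signs of its edges. The signed transition matrix $A$ satisfies $|A(u,v)|\le P(u,v)$ and
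$$\langle y,(I-A)y\rangle=\frac1{2d}\sum_{e=uv}(y_u-s_ey_v)^2 .$$
The eigenvalues of $P$ and $A$ lie in $[0,1]$. We obtain $P_U$ and $A_U$ by zeroing all rows and columns outside $U$. A *path* is any sequence $\gamma=(\gamma_0,\dots,\gamma_t)$ of vertices, and $P(\gamma)=\prod_iP(\gamma_i,\gamma_{i+1})$. Unmarked norms are Euclidean or spectral.

We use three known facts.

**(F1)** (Tropp [Tro12].) Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\rho$. If its expectation has norm at most 1, then its norm exceeds 2 with probability at most $n(e/4)^{1/\rho}$.

**(F2)** If a random matrix $X$ has independent rows $X_v$ and $s$ columns, then
$$\mathbb E\sup_{\|y\|_\infty\le1}\Big|\,\|Xy\|_1-\mathbb E\|Xy\|_1\Big|\le4\sqrt{s\,\mathbb E\|X\|_F^2}.$$
Indeed, symmetrization and contraction [LT91, Theorem 4.12] bound the left side by $4\,\mathbb E\|\sum_v\pm X_v\|_1$, with independent random signs. Now apply Cauchy–Schwarz.

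**(F3)** ([Bha97, Section IX.3].) If $X,Y$ are symmetric and $k$ is a power of two, then $\mathrm{tr}\,(XY)^k\le\mathrm{tr}\,X^kY^k$.

## 3 A linear time algorithm for removing small clusters

Signs play no role in this section. Fix $\phi\in(0,1)$ and let
$$p=10^{-4},\qquad\sigma=\frac{\phi^2}{2000d^2},\qquad\theta=p\sigma,\qquad\kappa=7\theta,\qquad k(h)=e^{\sigma h}.$$
Let $h_0$ be an integer that is sufficiently large in terms of $\phi$, and let $h_0\le L\le n$. Here $o(\cdot)$ refers to $h_0\to\infty$, uniformly in everything except $\phi$. Constants in running times may depend on $\phi$ and $h_0$.

We use collisions to filter out walks that do not spread. Let $\mathrm{ENDS}(v,h,\lambda)$ be the multiset of endpoints of $\mathrm{Poisson}(\lambda)$ independent $h$-step walks from $v$. It is a *Poisson multiset* with intensity $\lambda P^h(v,\cdot)$: its multiplicities are independent Poisson variables with these means.

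To *test* a path of length $2h$ with start $u$, midpoint $x$ and end $v$, draw $X=\mathrm{ENDS}(u,h,k(h))$ and $Y=\mathrm{ENDS}(v,h,k(h))$. The path passes if $X\cap Y=\emptyset$ and $x\notin X\cup Y$. Let $w_h(u,x,v)$ be the probability that it passes.

**Lemma 3.1** *If $X,Y$ are independent Poisson multisets with intensities $\lambda_1,\lambda_2$, then*
$$\sum_x\lambda_1(x)\lambda_2(x)\Pr[X\cap Y=\emptyset,\ x\notin X\cup Y]\le1 .$$

**Proof:** The term of $x$ equals the probability that $x$ occurs exactly once in each multiset and is their only common element. These events are disjoint. ∎

Write $k=k(h)$ and $w=w_h(u,x,v)$. The lemma, the bound $w\le e^{-kP^h(u,x)}$ and a union bound give, respectively,
$$\sum_xP^h(u,x)P^h(x,v)\,w\le k^{-2},\qquad P^h(u,x)\,w\le k^{-1},\tag{3.1}$$
$$w\ge1-k^2P^{2h}(u,v)-kP^h(u,x)-kP^h(x,v).\tag{3.2}$$

The algorithm maintains a set $R$ of remaining vertices. The walks in ENDS always use the whole graph. Long tests are expensive, so we require them only after a delay. A *window* $(s,h)$, with $s\ge0$ and $h\ge h_0$, is *due at time $t$* if $s+30h\le t$. For a start vertex $z$, define
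$$f_t(v)=\sum_\gamma P(\gamma)\prod_{(s,h)\text{ due at }t}w_h(\gamma_s,\gamma_{s+h},\gamma_{s+2h}),$$
where the sum is over paths of length $t$ from $z$ to $v$ inside $R$. Let
$$\Psi_t=\sum_vf_t(v)^{1+p},\qquad W(z)=\sum_{t=0}^Le^{\kappa t}\Psi_t,\qquad M_t(\tau)=\sum_{v:f_t(v)>\tau}f_t(v).$$
Note that $f_{t+1}\le Pf_t$, and that $W(z)$ can only decrease as $R$ shrinks. Summing a geometric series over the powers of two $a$ gives
$$\sum_aa^pM_t(\eta a)\le C_p\eta^{-p}\Psi_t,\qquad C_p=(1-2^{-p})^{-1}.\tag{3.3}$$

A pair $(t,a)$ is *admissible* if $0\le t\le L$, $a\in\{1,\frac12,\frac14,\dots\}$, and, when $t\ge30h_0$, $a\le k(\lfloor t/30\rfloor)^{-2}$. Applying (3.1) to the window $(0,\lfloor t/30\rfloor)$ shows that every power of two below $\max f_t$ is allowed as $a$. Let $\pi(t,a)=e^{\kappa t}a^{1+p}$. As $\kappa<\sigma/15$, the sum $\Lambda\ge1$ of $\pi$ over the admissible pairs is bounded independently of $L$.

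Procedure GROW, given in Figure 1, approximates a level set of $f_t$ at height about $a$. For $t\ge30h_0$ it works in stages. Let $t_1=0$, $h_i=\lfloor(t-t_i)/30\rfloor$ and $k_i=k(h_i)$. If $h_i\ge2h_0$, let $t_{i+1}=t_i+2h_i$. Otherwise stage $i$ is the last, and we set $r=i$ and $t_{r+1}=t$. The sequence $h_1,\dots,h_r$ is strictly decreasing, $h_{i+1}\ge0.9h_i$, and $h_r\ge h_0$. A *particle* of generation $i$ is a path of length $t_i$ with weight $\omega_i$, where $\omega_i=ak_i^{3/2}$ for $i\le r$, and $\omega_{r+1}=ak_r^{-1/2}$.

> **ALGORITHM GROW**
>
> **Input:** A vertex $z\in R$ and an admissible pair $(t,a)$.
> **Output:** A set $S\subseteq R$.
>
> 1. If $t<30h_0$, compute $g=f_t$ exactly and go to step 5.
> 2. Create $\mathrm{Poisson}(1/\omega_1)$ particles at $z$.
> 3. For $i=1,\dots,r$:
>    - (a) If $i<r$, draw $\mathrm{ENDS}(\gamma_{t_i},h_i,k_i^{0.7})$ for each particle $\gamma$ of generation $i$. Let $F_i$ be the union of these multisets.
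>    - (b) Give each particle $\mathrm{Poisson}(\omega_i/\omega_{i+1})$ children. Extend each child to time $t_{i+1}$ by an independent random walk.
>    - (c) Discard a child if it leaves $R$, or if it fails a fresh test of $(\gamma_s,\dots,\gamma_{s+2h})$ for some window due at time $t$ with $t_i<s+2h\le t_{i+1}$.
>    - (d) If $i<r$, discard a child $\gamma$ unless $\gamma_{t_i+h_i}\in F_i$ or a fresh $\mathrm{ENDS}(\gamma_{t_{i+1}},h_i,k_i)$ meets $F_i$. The surviving children form generation $i+1$.
> 4. Let $g(v)$ be the total weight of the particles of generation $r+1$ that end at $v$.
> 5. Choose $\rho$ uniformly in $[a,2a]$ and output $S=\{v:g(v)>\rho\}$.

*Figure 1: Growing a cluster.*

Let $b_i$ be the expected total weight of generation $i$, so that $1=b_1\ge b_2\ge\cdots$. Let $Z=Z(t,a)=\sum_{i\le r}k_i^{-0.1}b_i$. For $t<30h_0$ let $Z=0$.

**Lemma 3.2** *(i) GROW runs in expected time $O(1+Z/a)$.*

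*(ii) We have $g=f_t-\Delta+N$, where $\Delta\ge0$, $\mathbb E\Delta(v)=o(a)$ for every $v$, and $\mathbb E\|N\|^2\le o(1)\,aZ$.*

*(iii) The sum of $e^{\kappa t}a^pZ(t,a)$ over the admissible pairs is at most $W(z)$.*

**Proof:** We may assume that $t\ge30h_0$.

(i) A window tested in stage $i$ has $28h<t-t_i$, so $h\le1.1h_i$. With pointers to parents, a child therefore costs $O(h_i^3k_i^{1.1})$ time. For $i<r$, the expected number of children is $b_i/\omega_{i+1}\le b_i/(ak_i^{1.35})$, and $\mathbb E|F_i|=b_i/(ak_i^{0.8})$. So stage $i$ costs $O(k_i^{-0.1}b_i/a)$. The same holds for stage $r$, as $h_r<2h_0$. The overhead $O(t)$ is covered since $Z/a\ge k_1^{1.9}$.

(ii) View generation $i$ as a measure $\mu_i$ on paths. Let $\mathcal K_i$ be the linear operator that gives the expected effect of steps (b) and (c). Then
$$\mu_1=\delta_z+\nu_1,\qquad\mu_{i+1}=\mathcal K_i\mu_i-\Delta_i+\nu_{i+1}.$$
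Here $\Delta_i\ge0$ is the expected measure discarded in step (d), given the past and $F_i$. Under this conditioning $\mu_{i+1}/\omega_{i+1}$ is a Poisson multiset, and $\nu_{i+1}$ is the deviation of $\mu_{i+1}$ from its mean. In particular, the $\nu_i$ are martingale differences.

Let $Y_j$ be the endpoint marginal of $\mathcal K_j\mu_j$. For $i\le j$, the term $\nu_i$ contributes $\langle\nu_i,\varphi_v\rangle$ to $Y_j(v)$, where $\varphi_v(\gamma)$ is the mass that $\mathcal K_j\cdots\mathcal K_i\delta_\gamma$ puts on paths ending at $v$. Clearly $\sum_v\varphi_v\le1$. The window $(t_i,h_i)$ is tested and $P$ is doubly stochastic, so $\varphi_v\le k_i^{-2}$ by (3.1). Hence
$$\sum_v\mathbb E\langle\nu_i,\varphi_v\rangle^2=\omega_i\,\mathbb E\Big\langle\mu_i,\sum_v\varphi_v^2\Big\rangle\le ak_i^{-1/2}b_i .$$
The contribution of $\delta_z$ is at most $f_{t_{j+1}}$, because all windows due at time $t_{j+1}$ have been tested. Summing the orthogonal noise terms, we get
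$$Y_j\le f_{t_{j+1}}+N_j,\qquad\mathbb E\|N_j\|^2\le ak_j^{-0.4}Z.\tag{3.4}$$
The same argument applies to the marginal $Y_j'$ of $\mathcal K_j\mu_j$ at time $t_j+h_j$. Now $\varphi_v\le k_jk_i^{-2}$, where for $i=j$ we use the second bound in (3.1). Thus
$$Y_j'\le f_{t_j+h_j}+N_j',\qquad\mathbb E\|N_j'\|^2\le ak_j^{0.6}Z.\tag{3.5}$$

For $j=r$ the contribution of $\delta_z$ is exactly $f_t$. Let $N$ be $N_r$ plus the endpoint marginal of $\nu_{r+1}$. Then $\mathbb E\|N\|^2\le ak_r^{-0.4}Z+\omega_{r+1}b_r\le2ak_r^{-0.4}Z$.

It remains to bound the total contribution $\Delta$ of the $\Delta_j$. Fix $\mu_j$ and $v$, and write $k=k_j$. Let $\lambda_1$ be the intensity of $F_j$, and $\lambda_2$ that of $Y=\mathrm{ENDS}(v,h_j,k)$. The children with midpoint $x$ and end $v$ have expected weight $ak^{0.8}\lambda_1(x)\cdot\lambda_2(x)/k$. Each survives (c) with probability at most $e^{-\lambda_2(x)}$. So it survives (c) and is discarded in (d) with probability at most
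$$e^{-\lambda_2(x)}\Pr[x\notin F_j,\ F_j\cap Y=\emptyset]=\Pr[x\notin F_j\cup Y,\ F_j\cap Y=\emptyset].$$
By Lemma 3.1, the endpoint marginal of $\mathbb E\Delta_j$ is at most $ak_j^{-0.2}$ everywhere. Later steps preserve this bound. Thus $\mathbb E\Delta(v)\le a\sum_{h\ge h_0}k(h)^{-0.2}=o(a)$.

(iii) If $Y\le f_s+N$, $\zeta\in[0,1]^V$ and $\tau>0$, then, since $N\le\tau+N^2/\tau$,
$$\langle Y,\zeta\rangle\le M_s(\tau)+2\tau\|\zeta\|_1+\|N\|^2/\tau.\tag{3.6}$$
Let $j<r$ and $k=k_j$. Given $\mu_j$ and $F_j$, the expected weight that survives (d) is at most
$$\langle Y_j',1_{F_j}\rangle+\langle Y_j,\min(1,kP^{h_j}1_{F_j})\rangle .$$
Apply (3.6) to these terms with $\tau=ak^{0.7}$ and $\tau=ak^{-0.3}$, respectively. By (3.4), (3.5) and $\mathbb E|F_j|=b_j/(ak^{0.8})$, the error terms add up, in expectation, to at most $4k^{-0.1}b_j+2k^{-0.1}Z\le6Z$. So
$$b_{j+1}\le M_{t_j+h_j}(ak_j^{-0.3})+M_{t_{j+1}}(ak_j^{-0.3})+6Z .$$
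Multiply by $k_{j+1}^{-0.1}\le k_j^{-0.09}$ and sum. As $\sum_jk_j^{-0.09}=o(1)$, we obtain
$$Z\le2k_1^{-0.1}+2\sum_{j<r}k_j^{-0.09}\Big(M_{t_j+h_j}(ak_j^{-0.3})+M_{t_{j+1}}(ak_j^{-0.3})\Big).$$
The times $s$ that occur here are distinct and positive, and satisfy $h_0\le t-s\le31h_j$. Also $\Psi_0=1$ and $t\le31h_1$. Therefore (3.3) gives
$$\sum_aa^pZ(t,a)\le2C_p\sum_{s\le t-h_0}e^{-\sigma(t-s)/400}\,\Psi_s .$$
Multiply by $e^{\kappa t}$ and sum over $t$. Since $\kappa<\sigma/400$, the result is $o(W(z))$. ∎

Let $C_0=12d^2/(p\phi^2)$. The next lemma shows that, on average over $(t,a)$, the output of GROW pays for its work.

**Lemma 3.3** *For every $z\in R$, with sums over the admissible pairs,*
$$\sum\pi(t,a)\,\mathbb E[\text{time of GROW}]=O(1+W(z)),\qquad\sum\pi(t,a)\,\mathbb E\Big[|S|-\frac{\partial S}\phi\Big]\ge\frac{W(z)}{10}-C_0 .$$

**Proof:** The first claim follows from parts (i) and (iii) of Lemma 3.2. For the second, write $W=W(z)$, and let
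$$\chi(x)=\min(1,(x-1)_+),\qquad\mathcal G(y)=\sum_vy_v-\frac1\phi\sum_{uv\in E}|y_u-y_v| .$$
Given $g$, the expectation of $|S|-\partial S/\phi$ is $\mathcal G(\chi(g/a))$. The function $\mathcal G$ is $(1+d/\phi)$-Lipschitz in the $\ell_1$ norm.

We first replace $g$ by $f_t$. Choose $\xi=o(1)$ with $\mathbb E\Delta(v)\le\xi a$ and $\mathbb E\|N\|^2\le\xi^2aZ$. If $f_t(v)>a/2$, the expectation of $|\chi(g(v)/a)-\chi(f_t(v)/a)|$ is at most $2\xi+\mathbb EN(v)^2/(\xi a^2)$. Otherwise it is at most $\mathbb E(N(v)/a-\frac12)_+\le\mathbb EN(v)^2/a^2$. The total over $v$ is at most $\xi(4M_t(a/2)+Z)/a$. By (3.3) and Lemma 3.2(iii), the replacement changes our sum by $o(W)\le W/10$.

Let $\Phi(x)=\sum_aa^{1+p}\chi(x/a)$, summed over all powers of two. The summands are nondecreasing, so $\sum_aa^{1+p}\mathcal G(\chi(f_t/a))=\mathcal G(\Phi(f_t))$. The slope of $\Phi$ at $x$ lies between $(x/2)^p$ and $x^p$. Hence $\Phi(x)\ge x^{1+p}/3$ and $|\Phi(x)-\Phi(y)|\le\max(x,y)^p|x-y|$.

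Now $Pf_t(v)$ is an average of $d$ numbers $(f_t(v)+f_t(u))/2$, one for each edge $vu$ and the rest with $u=v$. The second derivative of $x^{1+p}$ is at least $px^{p-1}$. So Jensen's inequality and $f_{t+1}\le Pf_t$ give
$$\Psi_t-\Psi_{t+1}\ge\frac p{4d}\sum_{uv\in E}\max(f_t(u),f_t(v))^{p-1}(f_t(u)-f_t(v))^2,$$
where edges on which $f_t$ vanishes are omitted. By Cauchy–Schwarz,
$$\mathcal G(\Phi(f_t))\ge\frac{\Psi_t}3-\frac{2d}\phi\sqrt{\frac{\Psi_t(\Psi_t-\Psi_{t+1})}p}\ge\frac{\Psi_t}4-C_0(\Psi_t-\Psi_{t+1}).$$
Finally, $\sum_{t\le L}e^{\kappa t}(\Psi_t-\Psi_{t+1})\le1+\kappa W$ and $C_0\kappa\le\frac1{20}$. Our sum is therefore at least $(\frac14-\frac1{20}-\frac1{10})W-C_0$. ∎

Algorithm CLUSTER starts with $R=V$ and makes $\lceil\Lambda n\rceil$ trials. A trial picks $z\in V$ uniformly, and picks $(t,a)$ with probability $\pi(t,a)/\Lambda$. If $z\in R$, it runs GROW, and it removes the resulting set $S$ from $R$ if $\partial S\le\phi|S|$.

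We next describe what remains. Call a path *heavy* if its length $T$ lies in $[h_0,L]$ and $P^T(\gamma_0,\gamma_T)>e^{-2\sigma T}$. Call it *critical* if it is heavy and no proper contiguous subpath is. Let $H_T(u,v)$ be the sum of $P(\gamma)$ over the critical paths of length $T$ from $u$ to $v$ inside the final set $R$. This matrix is symmetric. Let
$$B_T=\Big\{z\in R:\sum_vH_T(z,v)>e^{-\theta T}\Big\},\qquad U=R\setminus\bigcup_TB_T .$$

The next proof adapts the Golod–Shafarevich method of counting words without forbidden factors (see [BG07]). Its last step is a standard spectral profile argument [GMT06].

**Lemma 3.4** *For every $v$ and every $h_0\le\ell\le L$, we have $\|P_U^\ell e_v\|^2\le e^{-\theta\ell/20}$.*

**Proof:** Let $\lambda=e^{-\theta/4}$. We claim that $\|P_S\|\le(1+\lambda)/2$ for every $S\subseteq U$ with $|S|\le e^{\sigma L}$.

Suppose not, and let $H=\sum_T\lambda^{1-T}H_T$. Its row sums on $U$ are at most $\sum_{T\ge h_0}e^{-3\theta T/4}\le(1-\lambda)/2$. Let $\psi$ maximize $\langle\psi,(P-H)\psi\rangle$ over the nonnegative unit vectors supported on $S$. The Perron vector of $P_S$ shows that the maximum is at least $\lambda$. By stationarity, $P\psi\ge\lambda\psi+H\psi$ on the support $S'$ of $\psi$.

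Let $\mu_t(v)$ be the sum of $\psi(\gamma_0)P(\gamma)$ over the paths of length $t$ in $S'$ that end at $v$ and have no heavy subpath. Put $\mu_t=0$ for $t<0$. If one more step creates a heavy subpath, then the shortest heavy suffix is critical. Hence $\mu_{t+1}\ge P\mu_t-\sum_TH_T\mu_{t+1-T}$ on $S'$. Writing $c_{T,s}=\lambda^{-s-T}\langle\mu_s,H_T\psi\rangle\ge0$, we get
$$\lambda^{-t-1}\langle\mu_{t+1},\psi\rangle\ge\lambda^{-t}\langle\mu_t,\psi\rangle+\sum_T(c_{T,t}-c_{T,t+1-T}).$$
When we sum over $0\le t<L$, every subtracted term is cancelled. So $\langle\mu_L,\psi\rangle\ge\lambda^L$. But the paths counted by $\mu_L$ are not heavy, so $\langle\mu_L,\psi\rangle\le e^{-2\sigma L}\|\psi\|_1^2\le e^{-\sigma L}<\lambda^L$. This contradiction proves the claim.

Let $x\ge0$ be supported on $U$, with $\|x\|_1\le1$. Split it as $(x-e^{-\sigma L})_++\min(x,e^{-\sigma L})$. The first part, $y$, has at most $e^{\sigma L}$ nonzero entries, so $\|Py\|^2\le\langle y,Py\rangle\le e^{-\theta/10}\|y\|^2$. The second part has norm at most $e^{-\sigma L/2}$. Thus $\|P_Ux\|\le e^{-\theta/20}\|x\|+e^{-\sigma L/2}$. Iterating gives $\|P_U^\ell e_v\|\le e^{-\theta\ell/20}+\ell e^{-\sigma\ell/2}\le e^{-\theta\ell/40}$. ∎

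**Theorem 3.5** *CLUSTER runs in expected time $O(n)$. Every set $S$ that it removes has $|S|\le(d+1)^L$ and $\partial S\le\phi|S|$. Membership in $B_T$ can be decided in time $O((2d)^{4T})$. With probability at least $\frac12$,*
$$\sum_{T'\ge T}|B_{T'}|\le e^{-\theta T/2}n\quad\text{for all }T\ge0.\tag{3.7}$$

**Proof:** A removed set lies within distance $L$ of $z$. Membership in $B_T$ is decided by enumerating walks.

Let $\overline W_i$ be the average of $W(z)$ over $z\in V$ before trial $i$, where $W(z)=0$ outside $R$. By Lemma 3.3, the trial takes expected time $O(1+\overline W_i)$, and removes at least $(\overline W_i/10-C_0)/\Lambda$ vertices in expectation. At most $n$ vertices are ever removed, so $\sum_i\mathbb E\overline W_i\le30C_0\Lambda n$. This bounds the running time. As $W$ never increases, it also shows that at the end $\mathbb E\sum_zW(z)\le30C_0n$.

Let $z\in B_T$. By (3.2), a critical path of length $T$ passes the test of a due window $(s,h)$ with probability at least $1-3e^{-\sigma h}$. It passes all of them with probability at least $\prod_{h\ge h_0}(1-3e^{-\sigma h})^T\ge e^{-\theta T}$. Such paths from $z$ have at most $e^{2\sigma T}$ possible endpoints, and $f_T$ has mass at least $e^{-2\theta T}$ on them. By Hölder's inequality,
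$$\Psi_T\ge e^{-2(1+p)\theta T}e^{-2p\sigma T}\ge e^{-6\theta T}.$$
Hence $\sum_Te^{\theta T}|B_T|\le\sum_zW(z)$. With probability at least $\frac12$ this is at most $60C_0n$. Since $C_0$ does not depend on $h_0$, and $B_T$ is empty for $T<h_0$, (3.7) follows. ∎

## 4 A reweighting algorithm for sparse matrices

On a sparse sample we can afford logarithmic factors. The following lemma is a crude form of the reweighting methods of Klein and Lu [KL96] and Arora and Kale [AK07], combined with truncation as in Alon and Naor [AN06]. We claim no novelty for it, and include a proof for completeness.

**Lemma 4.1** *There is an absolute constant $\alpha>0$ with the following property. Given an $n\times n$ matrix $M$ with $s$ nonzero entries, we can find in time $O(n+s\log^4n)$ a random $y\in[-1,1]^n$ with $\mathbb E\|My\|_1\ge\alpha\nu$, where $\nu=\max_{\|x\|_\infty\le1}\|Mx\|_1$.*

**Proof:** Assume $M\ne0$. Let $\tilde M=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, with zero rows and columns deleted. Let $t$ be the least power of two that is at least $\log_2(2n)$. Let $\xi=1/200$ and $b=8/\xi$. For positive weights $w_v$ with sum 1, define
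$$B(u,v)=\frac{\tilde M(u,v)}{\sqrt{w_uw_v}},\qquad\lambda=(\mathrm{tr}\,B^{2t})^{1/(2t)},\qquad\rho_v=\frac{B^{2t}(v,v)}{\lambda^{2t}} .$$
Always $\lambda\ge\|B\|\ge\nu$. Start with $w_v$ proportional to the $\ell_1$ norm of row $v$. Then $\lambda=O(n^2\nu)$.

In each round, compute $B^tg$ for $O(\log n)$ standard Gaussian vectors $g$. The normalized empirical variances form a distribution $\tilde\rho$ that, with high probability, is within a factor 2 of $\rho$ in every coordinate. Let $F=\{v:\tilde\rho_v>bw_v\}$, so that $w(F)\le1/b$. If $\tilde\rho(F)<\xi$, stop. Otherwise multiply the weights in $F$ by $2^{1/(2t)}$ and renormalize.

By (F3), the multiplication scales $\mathrm{tr}\,B^{2t}$ by at most $1-\rho(F)/2\le1-\xi/4$. The renormalization scales it by at most $(1+\frac1{2tb})^{2t}\le e^{\xi/8}$. So, with accurate estimates, we stop within $O(\log^2n)$ rounds, each taking $O(s\log^2n)$ time. If this bound is exceeded, return $0$. All estimates are accurate with probability at least $\frac12$, and we assume that they are.

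For a fresh Gaussian vector $g$, let $z=B^tg/\lambda^t$ and $z'=Bz/\lambda$. Both $z_v$ and $z'_v$ have variance at most $\rho_v$. By the power mean inequality,
$$\mathbb E\langle z',Bz\rangle=\lambda^{-2t-1}\,\mathrm{tr}\,B^{2t+2}\ge\lambda/2 .$$
Truncate coordinate $v$ of both vectors to $[-b\sqrt{w_v},b\sqrt{w_v}]$. The expected squared change in each vector is at most
$$\rho(F)+\sum_{v\notin F}\frac{3\rho_v^2}{b^2w_v}\le2\xi+\frac6b\le3\xi .$$
So the expected inner product stays at least $\lambda/2-2\lambda\sqrt{3\xi}\ge\lambda/4$. Dividing coordinate $v$ by $b\sqrt{w_v}$ gives vectors $\tilde y,\tilde y'$ with entries in $[-1,1]$ and $\mathbb E\langle\tilde y',\tilde M\tilde y\rangle\ge\nu/(4b^2)$. If $y,y'$ are their column parts, then $\langle\tilde y',\tilde M\tilde y\rangle\le\|My\|_1+\|My'\|_1$. Return the better of $y$ and $y'$. ∎

## 5 A linear time labelling algorithm

We now show that if CLUSTER removes little and $\mathrm{unsat}(G)$ is small, then a constant fraction of the graph can be labelled well.

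Given $\phi$, take $\theta$ from Section 3 and let $\Gamma=\lceil(2d)^{100/\theta}\rceil$. In this section $r$ is the least positive integer with
$$\theta r/80\ge13\ln\Gamma\qquad\text{and}\qquad3d/(\phi\sqrt r)\le\alpha^2/80 .$$
Let $\varepsilon=1/(100r)$, and note that $\varepsilon=\Omega(\phi^4)$. Next fix $h_0$, large enough for Section 3 and so that $e^{-\theta h_0/2}\le\varepsilon$. Finally, let $N_0$ be a sufficiently large multiple of 4, and put
$$N_j=2^jN_0,\qquad K_j=\Gamma^{N_j},\qquad\ell_j=rN_j/4,\qquad\beta_j=9^{N_j}\le K_j^{0.1}.$$
Let $J$ be the least $j\ge1$ with $K_j\ge\log n$, and let $L=\ell_J=O(\log\log n)$. In this section $o(1)$ denotes a quantity that is arbitrarily small once $N_0$ and $n$ exceed suitable constants.

We use the polynomials
$$q_j(x)=\Pr[\mathrm{Binomial}(N_j,x^r)\ge N_j/2],\qquad Q=\prod_{j=0}^Jq_j .$$
For $x\in[0,1]$ they satisfy
$$0\le q_j(x)\le1,\qquad Q(x)\ge1-4r(1-x),\qquad(1-x)q_0(x)^2\le2/r.\tag{5.1}$$
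The second bound is trivial if $x^r\le\frac34$. Otherwise it follows from Chebyshev's inequality, which gives $1-q_j(x)\le16(1-x^r)/N_j$. The third follows from $q_0(x)\le2x^r$.

A polynomial has *level $j$* if it is divisible by $x^{2\ell_j}$, its degree is at most $8\ell_j$, and the absolute values of its coefficients sum to at most $\beta_j$. The last sum is at most $3^{N_j}$ for $q_j$. So $q_j$ has level $j$, and $Q$ has level $J$.

We would like to apply these polynomials to $A_U$, but testing membership in $U$ is too slow. At level $j$ we use instead
$$U_j=R\setminus\bigcup_{T<20N_j/\theta}B_T\ \supseteq\ U.$$
The *value* of a walk ending at $v$ is its sign times $e_v$ if it stays in $U_j$, and is $0$ otherwise. By Theorem 3.5, the value of a walk of length at most $8\ell_j$ can be computed in time $O(K_j)$.

Let $q$ have level $j$. Drop the subscript $j$, and write $q(x)=\tilde q(x)x^\ell$ with $\tilde q=\sum_sc_sx^s$. An *estimator for $q$* is a pair $(X,Y)$ of random matrices, built from independent walks as follows.

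- Column $u$ of $X$ is the average value of $K^8$ walks of length $\ell$ from $u$.
- Row $v$ of $Y$ is the average of $K^3$ samples. A sample picks $s$ with probability $|c_s|/\|c\|_1$, and is $\mathrm{sign}(c_s)\|c\|_1$ times the value of a walk of length $s$ from $v$.

A *sampler of density $\delta$* is a diagonal matrix whose diagonal entries are, independently, $1/\delta$ with probability $\delta$ and $0$ otherwise. Algorithm LABEL is given in Figure 2. All its samplers and estimators are drawn independently.

> **ALGORITHM LABEL**
>
> **Input:** A signed graph with maximum degree at most $d$.
> **Output:** Disjoint small sets, or one labelled set, or nothing.
>
> 1. If $n$ is below a large constant, output $V$ and stop. Run CLUSTER. If it removes at least $\varepsilon n$ vertices, output the removed sets and stop.
> 2. Draw samplers $D_j$ of density $K_j^{-10}$, for $0\le j\le J$, and $D'$ of density $K_J^{-5}$.
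> 3. Let $M=D'YXD_J$, where $(X,Y)$ is an estimator for $Q$. Apply Lemma 4.1 to $M$ to obtain $y$.
> 4. Let $y_{J+1}=y$. For $j=J,\dots,0$, let $y_j=Y_jX_jD_jy_{j+1}$, where $(X_j,Y_j)$ is an estimator for $q_j$. For $j\ge1$, compute only the entries of $y_j$ selected by $D_{j-1}$.
> 5. Choose $\rho$ uniformly in $[0,1]$. Label $S=\{v:|y_0(v)|>\rho\}$ by the signs of $y_0$. Output it if $\partial S$ plus the number of violated edges inside $S$ is at most $\phi|S|$.

*Figure 2: Finding small clusters or a large labelled set.*

**Lemma 5.1** *LABEL runs in expected time $O(n)$.*

**Proof:** We generate only the rows and columns that are used, and draw the samplers by geometric skips. At a level $j\ge1$, with $K=K_j$, we need on average $nK^{-10}K^8$ walks for $X_j$. Since $K_{j-1}^{-10}=K^{-5}$, we need $nK^{-5}K^3$ walks for $Y_j$. The level thus costs $O(n/K_j)$. Level 0 costs $O(n)$.

Step 3 uses as many walks as level $J$. Since $P$ is doubly stochastic, on average $K_J^{-2}$ of the walks for $Y$ end at any given vertex. So the expected number of pairs of walks that contribute to $M$ is at most $nK_J^{-4}\le n/\log^4n$. We list them by bucketing, and Lemma 4.1 then takes expected time $O(n)$. ∎

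In the next two lemmas we fix a set $R$ that satisfies (3.7). A star means that the same walks are evaluated with $U$ in place of $U_j$. Thus $\mathbb EX^*=A_U^\ell$ and $\mathbb EY^*=\tilde q(A_U)$. We first record some estimates for one level and a fixed vector $u$.

By Lemma 3.4 and the choice of $r$, the columns of $P_U^\ell$ and $A_U^\ell$ have squared norm at most $K^{-13}$. Those of $\tilde q(A_U)$ and $q(A_U)$ therefore have squared norm at most $\beta^2K^{-13}\le K^{-12}$. If $B$ is any of these four matrices, and $D$ is a sampler of density $K^{-10}$, then
$$\mathbb E\|B(D-I)u\|^2\le K^{-2}\|u\|^2.\tag{5.2}$$
Independence of the walks, and double stochasticity of $P$, give
$$\mathbb E\|(Y^*-\tilde q(A_U))u\|^2\le\beta^2K^{-3}\|u\|^2,\qquad\mathbb E\|\tilde q(A_U)(X^*-A_U^\ell)u\|^2\le K^{-20}\|u\|^2.\tag{5.3}$$
Also $\mathbb E\|X^*u\|^2\le\|A_U^\ell u\|^2+K^{-8}\|u\|^2$. Together these yield
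$$\mathbb E\|Y^*X^*u-q(A_U)u\|^2\le\frac{2\beta^2}K\Big(\|A_U^\ell u\|^2+K^{-10}\|u\|^2\Big).\tag{5.4}$$

Let $\pi_j(v)$ be the probability that a walk of length $8\ell_j$ from $v$ visits $U_j\setminus U$. By (3.7),
$$\|\pi_j\|^2\le\|\pi_j\|_1\le(8\ell_j+1)e^{-10N_j}n.\tag{5.5}$$
An entry of $YX$ is a sum over pairs of walks with a common end. As $P$ is symmetric, we may reverse the second walk and view the pair as one walk of length at most $8\ell_j$. Hence
$$\mathbb E\|YXu\|_1\le\beta_j\|u\|_1,\qquad\mathbb E\|(YX-Y^*X^*)u\|_1\le\beta_j\langle|u|,\pi_j\rangle.\tag{5.6}$$

**Lemma 5.2** $\ \mathbb E\sup_{\|y\|_\infty\le1}\big|\,\|My\|_1-\|Q(A_U)D_Jy\|_1\big|=o(n)$.

**Proof:** Drop the subscript $J$. Let $s$ be the number of vertices selected by $D$, so that $\mathbb Es=K^{-10}n$. We pass from one norm to the other in four steps, and bound the expected supremum of each error.

First replace $M$ by $M^*$. By (5.5) and (5.6), applied to each column, the error is at most $\beta\|\pi_J\|_1=o(n)$.

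Next condition on $D$ and $X^*$. The rows of $M^*$ are then independent. Replace $\|M^*y\|_1$ by its conditional expectation, which is $\mathbb E_Y\|Y^*X^*Dy\|_1$. By (5.4), $\mathbb E\|Y^*X^*e_u\|^2\le4\beta^2K^{-11}$, so $\mathbb E[\|M^*\|_F^2\mid D]\le4\beta^2K^{14}s$. By (F2), the error is at most $8\beta K^7\,\mathbb Es=8\beta K^{-3}n$.

Next replace $Y^*$ by $\tilde Q(A_U)$. Let $\bar X$ be $X^*$ with the signs of the walks dropped. Then $|X^*Dy|\le\bar XD\mathbf 1$ for all $y$, and
$$\mathbb E\|\bar XD\mathbf 1\|^2\le\mathbb E\|P_U^\ell D\mathbf 1\|^2+K^2n\le3K^2n .$$
By (5.3) and Cauchy–Schwarz, the error is at most $2\beta K^{-1/2}n$.

Finally replace $X^*$ by $A_U^\ell$. Let $Z=\tilde Q(A_U)(X^*-A_U^\ell)D$. The error is at most the expectation of $\sup_{\|z\|_\infty\le1}\|Z^Tz\|_1$. Condition on $D$. The rows of $Z^T$ are independent, and $\mathbb E\|Z\|_F^2\le s$ by (5.3). For a fixed $z$ we have $\|\tilde Q(A_U)z\|_\infty\le\beta$, and so $\mathbb E\|Z^Tz\|_1\le sK^{10}\cdot\beta K^{-4}$. By (F2), the error is at most $\beta K^{-4}n+4K^{-5}n$. ∎

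Let $\mathcal E$ be the event that $\mathrm{tr}\,D_J\le2n$ and that $\|BD_JB\|\le2$ for both $B=A_U^{\ell_J}$ and $B=q_J(A_U)$. The matrix $BD_JB$ has expectation $B^2$, and is a sum of independent positive semidefinite matrices of norm at most $K_J^{-2}\le\log^{-2}n$. So (F1) and Chebyshev's inequality give $\Pr[\mathcal E]=1-o(1)$. On $\mathcal E$, the vector $u=D_Jy$ satisfies
$$K_J^{-10}\|u\|^2\le2n,\qquad\|A_U^{\ell_J}u\|^2\le4n,\qquad\|q_J(A_U)u\|^2\le4n.\tag{5.7}$$
Let $f=Q(A_U)u$. This is the vector that step 4 approximates.

**Lemma 5.3** $\ \mathbb E\big[1_{\mathcal E}\|y_0-f\|_1\big]=o(n)$.

**Proof:** Fix $D_J$ and $y$, with $\mathcal E$ holding. Let $\xi_j^2=12\beta_j^2/K_j$. By (5.4) and (5.7), $\mathbb E\|y_J^*-q_J(A_U)u\|^2\le\xi_J^2n$. For $j<J$, (5.2) and (5.4) give
$$\mathbb E\|y_j^*-q_j(A_U)y_{j+1}^*\|^2\le\xi_j^2\,\mathbb E\|y_{j+1}^*\|^2 .$$
The matrices $q_j(A_U)$ are contractions, and $\sum_j\xi_j=o(1)$. By induction and the triangle inequality, $\mathbb E\|y_j^*\|^2\le9n$ for all $j\le J$, and $\mathbb E\|y_0^*-f\|^2=o(n)$. Hence $\mathbb E\|y_0^*-f\|_1=o(n)$.

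It remains to remove the stars. For $j<J$, (5.6) gives
$$\mathbb E\|y_j-y_j^*\|_1\le\beta_j\,\mathbb E\|y_{j+1}-y_{j+1}^*\|_1+3\beta_j\sqrt n\,\|\pi_j\| .$$
For $j=J$ the bound is $\beta_J\langle D_J\mathbf 1,\pi_J\rangle$, whose average over $D_J$ is at most $\beta_J\sqrt n\|\pi_J\|$. Now $\prod_{i\le j}\beta_i\le81^{N_j}\le e^{4.4N_j}$. By (5.5), the total error is at most $3n\sum_j\sqrt{8\ell_j+1}\,e^{-0.6N_j}=o(n)$. ∎

**Theorem 5.4** *For every fixed $\phi\in(0,1)$ there are $\varepsilon=\Omega(\phi^4)$, $\eta>0$ and $C$ with the following property. On a signed graph $G$ with maximum degree at most $d$, LABEL runs in expected time $O(n)$ and outputs disjoint sets. Each set $S$ is of one of two kinds:*

1. *$S$ is unlabelled, $|S|\le C(1+\log n)^C$, and $\partial S\le\phi|S|$.*
2. *$S$ is labelled, and $\partial S$ plus the number of violated edges inside $S$ is at most $\phi|S|$.*

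*If $\mathrm{unsat}(G)\le\varepsilon n$, then the expected total size of the sets is at least $\eta n$.*

**Proof:** Only the last claim remains to be shown. With probability at least $\frac12$, (3.7) holds. Fix such an $R$. If the algorithm stops in step 1, it outputs at least $\varepsilon n$ vertices. Otherwise $|V\setminus U|\le2\varepsilon n$.

Let $x$ be an optimal labelling. Then $\langle x,(I-A_U)x\rangle\le2\,\mathrm{unsat}(G)+2|V\setminus U|\le6\varepsilon n$. By (5.1),
$$\|Q(A_U)x\|_1\ge\langle x,Q(A_U)x\rangle\ge(1-24r\varepsilon)n\ge\tfrac34n .$$
By (5.2) and Lemma 5.2, $\|Mx\|_1$ differs from $\|Q(A_U)x\|_1$ by $o(n)$ in expectation. Lemma 4.1 and a second use of Lemma 5.2 now give $\mathbb E[1_{\mathcal E}\|f\|_1]\ge\alpha n/2$.

On $\mathcal E$ we have $f=q_0(A_U)f'$, with $\|f'\|^2\le4n$ by (5.7). Since $|f_v|\le\sqrt{\min(1,|f_v|)(1+f_v^2)}$, Cauchy–Schwarz gives $\sum_v\min(1,|f_v|)\ge\|f\|_1^2/(5n)$. The vector $f$ is supported on $U$, so (5.1) gives $\langle f,(I-A)f\rangle\le8n/r$. It follows that $\sum_{e=uv}|f_u-s_ef_v|\le3dn/\sqrt r$. Define
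$$\mathrm{gain}(f)=\sum_v\min(1,|f_v|)-\frac1\phi\sum_{e=uv}|f_u-s_ef_v| .$$
By Jensen's inequality and the choice of $r$, $\mathbb E[1_{\mathcal E}\,\mathrm{gain}(f)]\ge\alpha^2n/20-\alpha^2n/80$. The gain is $(1+d/\phi)$-Lipschitz in the $\ell_1$ norm. So Lemma 5.3 yields $\mathbb E[1_{\mathcal E}\,\mathrm{gain}(y_0)]\ge\alpha^2n/40$.

Let $z\in\{0,\pm1\}^V$ be the partial labelling of step 5. Averaging over $\rho$ gives $\mathbb E_\rho\,\mathrm{gain}(z)\ge\mathrm{gain}(y_0)$. Whenever $\mathrm{gain}(z)>0$, the set $S$ is output and $|S|\ge\mathrm{gain}(z)$. We may thus take $\eta=\frac12\min(\varepsilon,\alpha^2/40)$. ∎

## 6 A linear time $(\frac12+c)$-approximation algorithm

We first remove the degree bound and label the whole graph.

**Theorem 6.1** *There is an absolute constant $C_1$ such that, for every fixed $\phi\in(0,1)$, a randomized algorithm labels any signed graph $G$ in expected time $O(m+n)$, violating in expectation at most $C_1\phi^{-4}\,\mathrm{unsat}(G)+\phi m$ edges.*

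**Proof:** We use the degree reduction of Papadimitriou and Yannakakis [PY91]. Replace each vertex of degree $k>0$ by a bounded degree expander on $\lceil\sqrt k\rceil^2$ vertices, with positive edges, and attach the $k$ original edges to distinct vertices of it. The expanders of Gabber and Galil [GG81] can be built in linear time. After repeating their edges a constant number of times, every set of at most half of the vertices of an expander has at least as many outgoing edges as vertices. Giving each expander its majority label then never increases the number of violated edges. We may thus assume that $G$ has maximum degree at most an absolute constant $d$, and $n\le8m$ vertices. The value $u=\mathrm{unsat}(G)$ is unchanged.

A *pass* consists of $\lceil\eta^{-1}\ln(d/\phi)\rceil$ rounds. Each round runs LABEL on the subgraph induced by the remaining vertices, and deletes the sets that it outputs. Vertices left at the end are labelled arbitrarily.

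Let $n_i$ be the number of vertices left after $i$ rounds. If $n_i\ge u/\varepsilon$, then the conditional expectation of $n_{i+1}$ is at most $(1-\eta)n_i$. Since $0\le n_{i+1}\le n_i$, convexity gives
$$\mathbb E(n_{i+1}-u/\varepsilon)_+\le(1-\eta)\,\mathbb E(n_i-u/\varepsilon)_+ .$$
So the expected number of vertices left at the end is at most $u/\varepsilon+\phi n/d$. Call an edge *lost* if it leaves an output set, is violated inside a labelled set, or touches a leftover vertex. A pass takes expected time $O(n)$, and loses at most $2\phi n+du/\varepsilon$ edges in expectation. It leaves unlabelled pieces of size $(\log n)^{O(1)}$.

Apply a second pass to each piece separately. The values of unsat on the pieces add up to at most $u$, so the same bounds on time and loss hold in total. The pieces that remain have $(\log\log n)^{O(1)}$ vertices, and each is described by $o(\log n)$ bits. We solve all possible descriptions by exhaustive search, in total time $n^{o(1)}$, and label the pieces optimally by table lookup. This violates at most $u$ further edges.

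The expected number of violated edges is at most $4\phi n+(2d/\varepsilon+1)u$. Replacing $\phi$ by $\phi/32$ completes the proof. ∎

We now return to directed graphs. Fix an optimal directed cut $(S,\bar S)$, of size $opt$. Let $u$ be the number of arcs with both ends on the same side of it.

**Lemma 6.2** *For every fixed $\delta\in(0,\frac12)$ we can find in linear time a random directed cut of expected size at least*
$$\max\Big\{\frac{opt}2+\frac{3u}{16},\ opt-\frac m4\Big\}-2\delta m .$$

**Proof:** For $y\in[-1,1]^V$, put each vertex $v$ on the source side independently with probability $(1+y_v)/2$. An arc $(v,w)$ is cut with probability $(1+y_v-y_w-y_vy_w)/4$. So the expected size of the cut is at least the concave function
$$g(y)=\sum_{(v,w)}\Big(\frac{1+y_v-y_w}4-\frac{(y_v+y_w)^2}{16}\Big).$$
If $x\in\{\pm1\}^V$ is the optimal cut, then $g(x/2)=opt/2+3u/16$ and $g(x)\ge opt-m/4$.

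We maximize $g$ by the method of Frank and Wolfe [FW56]. Start at $y=0$ and repeat $y\leftarrow(1-\delta)y+\delta\,\mathrm{sign}(\nabla g(y))$. Let $\Delta=\max g-g(y)$. By concavity, the linear part of the change in $g$ is at least $\delta\Delta$. The quadratic part is at least $-\delta^2m$. So the new gap is at most $(1-\delta)\Delta+\delta^2m$. After $\lceil\delta^{-1}\ln\delta^{-1}\rceil$ steps, each taking linear time, it is at most $2\delta m$. ∎

Let $C=\max(1,10^4C_1)$ and $c=1/(160C)$. The final algorithm is given in Figure 3.

> **ALGORITHM DICUT**
>
> **Input:** A directed graph.
> **Output:** A directed cut of expected size at least $(\frac12+c)\,opt$.
>
> 1. Find a cut $(S_1,\bar S_1)$ using Lemma 6.2 with $\delta=c$.
> 2. Ignore the directions and give every edge the sign $-1$. Find a cut $(S_2,\bar S_2)$ using Theorem 6.1 with $\phi=\frac1{10}$.
> 3. Output the largest of $(S_1,\bar S_1)$, $(S_2,\bar S_2)$ and $(\bar S_2,S_2)$.

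*Figure 3: A linear time $(\frac12+c)$-approximation algorithm for MAX DI-CUT.*

**Theorem 6.3** *On every directed graph, DICUT runs in expected time $O(m+n)$ and outputs a directed cut of expected size at least $(\frac12+c)\,opt$, where $c>0$ is an absolute constant.*

**Proof:** The time bound follows from Theorem 6.1 and Lemma 6.2. For the ratio, there are three cases.

- *$u\ge m/(10C)$.* The first cut has expected size at least $opt/2+3cm-2cm\ge(\frac12+c)\,opt$.
- *$opt\ge2m/3$.* The first cut has expected size at least $opt/2+m/12-2cm\ge(\frac12+c)\,opt$.
- *Neither holds.* The signed graph of step 2 has $\mathrm{unsat}\le u$. So in expectation at least $m-Cu-m/10\ge0.8m$ arcs join $S_2$ and $\bar S_2$. The better orientation cuts at least half of them, and $0.4m\ge0.6\,opt$. ∎

## 7 Further results

The same ideas apply to undirected graphs and to weighted graphs.

**Theorem 7.1** *There is an absolute constant $c'>0$ such that MAX CUT and MAX DI-CUT, with arbitrary nonnegative weights, have randomized algorithms that run in expected time $O(m+n)$ and achieve the ratio $\frac12+c'$ in expectation.*

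**Proof:** For unweighted MAX CUT, take the better of a random cut and the cut of Theorem 6.1 with $\phi=\frac1{10}$. If $\mathrm{unsat}(G)\ge m/(10C)$, the random cut has ratio at least $\frac12+\frac1{20C}$. Otherwise the second cut has expected size at least $0.8m$.

For a weighted instance of either problem, sample $O(n\delta^{-2}\log\delta^{-1})$ edges independently, with probabilities proportional to their weights. The alias method does this in linear time. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the relative values of all $2^n$ cuts are preserved up to $\pm\delta$. The optimum is at least a quarter of the total weight. So running the unweighted algorithm on the sample loses only $O(\delta)$ in the ratio. Take $\delta$ to be a small enough constant. ∎

Taking $\phi=\varepsilon^{1/5}$ in Theorem 6.1 also gives the following.

**Theorem 7.2** *Fix $\varepsilon\in(0,1)$. Given an undirected graph that has a cut with at least $(1-\varepsilon)m$ edges, we can find in expected linear time a cut of expected size at least $(1-O(\varepsilon^{1/5}))m$. The constant in the running time depends on $\varepsilon$.*

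## 8 Concluding remarks

The ratio $\frac12$ is not the limit of linear time algorithms for MAX DI-CUT or MAX CUT. Our ratio is, however, far below those that semidefinite programming attains with extra logarithmic factors, and our algorithm is far less simple than those of [HZ01]. We do not know whether the semidefinite ratios can be approached in linear time, or whether a deterministic linear time algorithm can beat $\frac12$ by a constant.
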